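\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\nmod}{n_{\mathrm{mod}}}
\newcommand{\cL}{\mathcal L}

\title{Discrete total variation under the uniform multinomial:\\
the shape of the variance profile and the location of its mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d$ and $d^c$ be the linear and cyclic discrete total variations of a uniform
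multinomial histogram with $N$ observations and $n$ bins. Bani\'c and Elezovi\'c proved
that a number of bins $\nmod$ maximizing $\Var(d)$ is asymptotic to $\sqrt{K_0N}$,
$K_0=16.0429\ldots$, provided that it has order $\sqrt N$. We remove that hypothesis and
determine the shape of the exact variances. For every $N\ge2$, on the range $n\ge8$, the
cyclic dispersion $\Var(d^c)/N$ is strictly decreasing in $n$ and strictly increasing in
$N$, and $\Var(d)$ is a strictly concave function of $1/n$. For $N\ge100$ the cyclic
variance decreases on all $n\ge3$, the linear variance is unimodal on all $n\ge2$, and
every global maximizer satisfies $|\nmod-\sqrt{K_0N}+K_1|<\frac12+40/\sqrt N$, where
$K_1=5.2488\ldots$ has a closed form. Some restriction is necessary: for $N=2$,
monotonicity and unimodality both fail among the first few values of $n$. The proof rests
on a Bessel equation for the adjacent-edge moment and on a reduction of every $n\ge8$ to
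the single case $n=8$.
\end{abstract}

\section{Introduction}

The series of Bani\'c and Elezovi\'c, in particular \cite{p1,p2,p5}, develops the moment
theory of the statistics
\[
 d=\sum_{j=1}^{n-1}|X_{j+1}-X_j|,\qquad d^c=d+|X_1-X_n|,
\]
which underlie the comb test \cite{ct}. Here $X_1,\dots,X_n$ count $N$ independent
observations in $n$ equally likely bins. The two dispersions
$\sigma^2(n,N)=\Var(d)/N$ and $\sigma_c^2(n,N)=\Var(d^c)/N$ behave differently as bins are
added. Numerically, the cyclic one falls steadily, while the linear one climbs to a mode
$\nmod(N)$ before it falls. \emph{This paper proves that picture for the exact
dispersions, for every $N\ge100$.}

The closest earlier result is the ridge theorem of \cite[\S4]{p5}. It gives
\[
 \sigma^2(\lfloor x\sqrt N\rfloor,N)
 =\sigma_\infty^2-N^{-1/2}(C_1/x+\beta_1x)+o(N^{-1/2})
\]
uniformly on compact subsets of $x>0$, with the constants recalled in
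\S\ref{ssec:notation}. It follows that $\nmod^2/N\to K_0=C_1/\beta_1$ \emph{if}
$\nmod/\sqrt N$ stays in such a set. That paper leaves open the global localization of the
maximizer, and the monotonicity of the exact cyclic dispersion in either argument.

Our shape results involve no limit. For every $N\ge2$ and on the range $n\ge8$, which
includes $n\asymp N$ and $n\gg N$, the cyclic dispersion is strictly decreasing in $n$ and
strictly increasing in $N$ (Theorem~\ref{thm:cyclic}). On the same range the linear
dispersion is strictly concave in $1/n$ (Theorem~\ref{thm:concave}). When $N\ge100$, the
cyclic decrease extends to $n\ge3$, the linear profile is unimodal on $n\ge2$, and each of
its maximizers obeys
\[
 \bigl|\nmod(N)-\bigl(\sqrt{K_0N}-K_1\bigr)\bigr|<\frac12+\frac{40}{\sqrt N},
 \qquad K_1=5.2488\ldots
\]
(Theorem~\ref{thm:mode}). In particular, rounding $\sqrt{K_0N}-K_1$ gives the integer mode
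exactly for all $N$ outside a set of density zero.

We start from exact de-Poissonization, in the form used by Elezovi\'c \cite{sparse} to
write $\Var(d)$ as a polynomial in $1/n$. That work studies the degree and the arithmetic
of the polynomial, and \cite{law} studies the limit law at fixed $n$. What we need is the
sign of the derivatives of the polynomial. The main obstacle is the moment of two adjacent
edges, which \cite{p2} treats by a lattice Edgeworth expansion. We show that its Poisson
version solves an inhomogeneous Bessel equation, and we solve that equation as a Laplace
transform. We then adapt the binomial mixing of ``skeletons'' from \cite{p2,p5}. Applied to
lower bounds for derivatives, mixing reduces all $n\ge8$ to a few sequences at $n=8$. Their
first $31$ terms come from short rational recurrences, and the Laplace transform controls
the rest.

\section{Preliminaries and exact structure}

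This section expresses both dispersions through one entire function $v$ and one explicit
correction term.

\subsection{Notation and recalled identities}\label{ssec:notation}

Put $p=1/n$, $D_j=X_{j+1}-X_j$, $\mu=\E|D_1|$ and $c_j=\binom{2j}j4^{-j}$. The symbol
$(x)_j=x(x+1)\cdots(x+j-1)$ is the rising factorial. The constants are
\begin{align*}
 \kappa&=\tfrac1{2\sqrt3\,\pi}=0.091888\ldots,&
 \sigma_\infty^2&=\tfrac83+24\kappa-\tfrac{12}\pi,&
 C_1&=2\sigma_\infty^2-2+\tfrac4\pi=1.37776\ldots,\\
 \beta_1&=\tfrac83\kappa-\tfrac1{2\pi}=0.0858801\ldots,&
 \delta&=\tfrac{16}{81}\kappa+\tfrac1{32\pi}=0.0280979\ldots,&
 K_0&=C_1/\beta_1,\quad K_1=\delta K_0/\beta_1 .
\end{align*}
Here $\sigma_\infty^2,C_1,\beta_1,K_0$ agree with \cite{p5}, and $-\delta$ is the value
proposed there for $\gamma_2$. We use $\E D_1^2=2Np$ and the transfer identity
\cite[Lemma~3.6]{p2},
\begin{equation}\label{eq:transfer}
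 \Var(d)=(1-2p)\Var(d^c)+2Np-\mu^2,
\end{equation}
which is trivial at $n=2$. With $j=\lfloor N/2\rfloor$ we also use
\begin{equation}\label{eq:small}
 \mu=Nc_j\quad(n=2),\qquad \E|D_1||D_3|=Nj\,c_j^2\quad(n=4).
\end{equation}
The first is the mean distance of a simple random walk from the origin, and the second is
\cite[Theorem~4.1]{p2}.

\subsection{Poisson inversion and thinning}

Let $Y_1,Y_2,\dots$ be independent Poisson variables of mean $\lambda$. For an entire
function $F(\lambda)$ define
\[
 T_kF=(1+p\,\partial_\lambda)^kF\big|_{\lambda=0},
\]
a polynomial in the real variable $p$. If $F=\E\psi(Y_1,\dots,Y_n)$ with $\psi$ of
polynomial growth, then $\E\psi(X_1,\dots,X_n)=T_NF$. To see this, condition on $\sum Y_i$
and differentiate $e^{n\lambda}F$ exactly $N$ times at $0$; see also \cite[\S3]{sparse}.
The definition gives
\begin{equation}\label{eq:rules}
\begin{gathered}
 T_ke^{-s\lambda}=(1-ps)^k,\qquad T_k(\lambda F)=kp\,T_{k-1}F,\\
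 \partial_pT_kF=k\,T_{k-1}F',\qquad T_{k+1}F-T_kF=p\,T_kF'.
\end{gathered}
\end{equation}
Write $T_k^*$ for $T_k$ at $p=1/8$. Since $1+p\partial=(1-8p)+8p(1+\partial/8)$,
\begin{equation}\label{eq:thin}
 T_kF=\E\,T_L^*F,\qquad L\sim\Bin(k,8p),\quad 0<p\le\tfrac18 .
\end{equation}
We shall also use the Poisson differentiation rule
\begin{equation}\label{eq:gen}
 \partial_\lambda\E\psi(Y)=\sum\nolimits_i\E[\psi(Y+e_i)-\psi(Y)].
\end{equation}

\subsection{The dispersions as polynomials}

Let $\xi,\eta$ be independent with the arcsine density $1/(\pi\sqrt{s(4-s)})$ on $[0,4]$,
so that $\E\xi^j=\binom{2j}j$. Put $\zeta=\xi+\eta$ and $m(\lambda)=\E|Y_1-Y_2|$.

\begin{lemma}[One edge]
We have
\begin{gather}
 m=2\E\frac{1-e^{-\lambda\xi}}{\xi}=\lambda\E[(4-\xi)e^{-\lambda\xi}],\label{eq:m}\\
 (m^2/\lambda)'=\E[(2\zeta-\xi\eta)e^{-\lambda\zeta}],\qquad
 (m^2)'''+4(m^2)''=-4\E[\xi\eta\,e^{-\lambda\zeta}].\label{eq:m2}
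\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:gen} and Fourier inversion, $m'=2\Pr(Y_1=Y_2)=2\E e^{-\lambda\xi}$. This gives
the first form in \eqref{eq:m}. Integration by parts against $\sqrt{(4-s)/s}$ gives the
second, which says that $\lambda m''+4\lambda m'=2m$. Next,
$(m^2/\lambda)'=(m/\lambda)(2m'-m/\lambda)=\E[(4-\eta)\xi e^{-\lambda\zeta}]$, and we
symmetrize. Finally, $\lambda(m'''+4m'')=-m''-2m'$, so
\[
 (m^2)'''+4(m^2)''=-(m''+4m')(m''+2m')+6m'm''+8m'^2=-m''^2.\qedhere
\]
\end{proof}

Let $\Delta_-$ and $\Delta_+$ be the lower and upper gaps between the ordered values of
$Y_1,Y_2,Y_3$, and set $u(\lambda)=\E[\Delta_-\Delta_+]/\lambda$. Direct summation gives
$u=3\lambda^2-7\lambda^3+\cdots$. The product $|Y_2-Y_1||Y_2-Y_3|$ exceeds
$(Y_2-Y_1)(Y_2-Y_3)$ only when $Y_2$ is strictly the middle value, and then by
$2\Delta_-\Delta_+$. Hence, as in \cite[Proposition~5.1]{sparse},
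\begin{equation}\label{eq:adj}
 \E|Y_2-Y_1||Y_2-Y_3|=\lambda+\tfrac23\lambda u .
\end{equation}
Define $v=4+\frac43u-3m^2/\lambda-m'^2$. By \eqref{eq:m2},
\begin{equation}\label{eq:vprime}
 v'=\tfrac43u'+\E[(3\xi\eta-2\zeta)e^{-\lambda\zeta}],\qquad
 v=4\lambda-12\lambda^2+\tfrac{88}3\lambda^3+\cdots .
\end{equation}
Let $\tau$ be uniform on $[0,1]$ and independent of $\xi,\eta$, and put
\begin{gather*}
 Z_0=1-p\zeta,\qquad Z=Z_0+\tau p^2\xi\eta,\qquad Z_1=(1-p\xi)(1-p\eta),\\
 G(p)=\E Z^{N-1},\qquad H(p)=G(p)-\E Z_0^{N-1}.
\end{gather*}
Then $Z_0\le Z\le Z_1$, and $Z_0\ge0$ when $p\le1/8$. This is the origin of the threshold
$n=8$.

\begin{proposition}[Exact dispersions]
For $n\ge3$ and $N\ge1$ we have $\sigma_c^2(n,N)=V_N(1/n)$ and $\sigma^2(n,N)=W_N(1/n)$,
where
\begin{align}
 V_N(p)&=T_{N-1}(v+m'^2)-4G=T_{N-1}v-4H,\label{eq:V}\\
 W_N(p)&=(1-2p)V_N+2p-N^{-1}T_N(m^2)-4p^2G.\label{eq:W}
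\end{align}
\end{proposition}

\begin{proof}
The square of $d^c$ contains $n$ diagonal, $2n$ adjacent and $n(n-3)$ disjoint products. By
\eqref{eq:adj} and \eqref{eq:rules},
\begin{equation}\label{eq:blocks}
 \Var(d^c)=4N+\tfrac43N\,T_{N-1}u+n(n-3)T_N(m^2)-n^2\mu^2 .
\end{equation}
Since $\mu=T_Nm$, the first form in \eqref{eq:m} yields
\[
 \mu^2-T_N(m^2)=4\E\frac{Z_1^N-Z_0^N}{\xi\eta}=4Np^2G .
\]
Substitute this in \eqref{eq:blocks} and \eqref{eq:transfer}, using
$nT_N(m^2)=NT_{N-1}(m^2/\lambda)$ and $m'^2=4\E e^{-\lambda\zeta}$.
\end{proof}

Primes on $V_N,W_N,G,H$ denote derivatives in $p$.

\section{The adjacent block}

\subsection{A Bessel equation}

Write $\pi_k=\Pr(Y_1=k)$ and
\[
 P=\sum_k\pi_k^3,\qquad Q=\sum_k\pi_k^2\pi_{k+1},\qquad R=\sum_k\pi_k^2\pi_{k-1},\qquad
 \Psi=\lambda(P+Q+R).
\]
From $\pi_k'=\pi_{k-1}-\pi_k$ and $k\pi_k=\lambda\pi_{k-1}$ we obtain
$\lambda R=\sum k\pi_k^3$ and $\lambda^2Q=\sum k^2\pi_k^3$, and then
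\begin{equation}\label{eq:PQR}
 P'=3(R-P),\quad(\lambda R)'=3\lambda(Q-R),\quad(\lambda^2Q)'=3\lambda^2(P-Q),\quad
 \Psi'=P-Q .
\end{equation}
Put also $\chi_k=2\Pr(Y_1\le k)-1$ and $S=\sum_k\pi_k^2\chi_k$.

\begin{lemma}[Equation for the adjacent moment]\label{lem:ode}
We have $u=-1+3S-2P+6\Psi$. With $\cL_1=\lambda\partial^2+(4\lambda+2)\partial+6$,
\begin{equation}\label{eq:ode}
 \cL_1u'=2P'+6Q'+12(P-Q),\qquad \cL_1m''=0 .
\end{equation}
\end{lemma}

\begin{proof}
Add one to each of $Y_1,Y_2,Y_3$ in turn, and sum the three changes in $\Delta_-\Delta_+$.
The sum is $-1$ if both gaps are positive, $2\Delta_+-2$ if only $\Delta_-$ vanishes,
$2\Delta_-$ if only $\Delta_+$ vanishes, and $0$ if both vanish. By \eqref{eq:gen} and
symmetry,
\[
 (\lambda u)'=-1+3\sum_k\pi_k^2\,\E|2Y_3-2k-1|-2P .
\]
Splitting at $Y_3\le k$ gives $\E|2Y_3-2k-1|=(2k+1-2\lambda)\chi_k+4\lambda\pi_k$. Let
$S_1=\sum\pi_{k-1}\pi_k\chi_k$, so that $\lambda S_1=\sum k\pi_k^2\chi_k$. Since
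$\chi_k'=-2\pi_k$,
\begin{equation}\label{eq:S}
 S'=2(S_1-S-P),\qquad(\lambda S_1)'=2\lambda(S-S_1+2Q-R).
\end{equation}
Thus $\sum\pi_k^2(2k+1-2\lambda)\chi_k=(\lambda S)'+2\lambda P$, and
$(\lambda u)'=-1+3(\lambda S)'+(18\lambda-2)P$. By \eqref{eq:PQR},
$(9\lambda-1)P=(3\lambda\Psi-\lambda P)'$. Integration from $0$ proves the formula for $u$.

For $\cL=\lambda\partial^2+(4\lambda+1)\partial+2$, relations \eqref{eq:PQR} and
\eqref{eq:S} give
\begin{gather*}
 \cL S=-2P+\lambda(2P+8Q-10R),\qquad \cL P=-P+\lambda(-3P+9Q-6R),\\
 \cL\Psi=P+Q+\lambda(Q+5R).
\end{gather*}
Hence $\cL u=-2+2P+6Q+12\Psi$. We saw above that $\cL m'=0$. Now differentiate both
equations and use $\partial\cL=\cL_1\partial$.
\end{proof}

\subsection{The Laplace representation}

For $0\le r\le1$ let
\[
 f(r)={}_2F_1(\tfrac13,\tfrac13;1;1-r^3),\qquad h(r)={}_2F_1(-\tfrac13,\tfrac23;1;1-r^3).
\]
The signs of the coefficients and Gauss's summation theorem give $0<h\le1$ and
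$1\le f\le\Gamma(\frac13)/\Gamma(\frac23)^2<\frac32$. Termwise integration and the same
theorem give
\[
 \int_0^1y^{\alpha-1}{}_2F_1(a,b;1;1-y)\,dy
 =\frac{\Gamma(\alpha)\Gamma(\alpha+1-a-b)}{\Gamma(\alpha+1-a)\Gamma(\alpha+1-b)} .
\]
Taking $\alpha=j+\frac13$ for $f$ and $\alpha=j+\frac23$ for $h$, we find
\[
 9\kappa\int_0^1(3r)^{3j}f\,dr=\frac{(3j)!}{j!^3},\qquad
 9\kappa\int_0^1(3r)^{3j+1}h\,dr=\frac{(3j+1)!}{j!^2(j+1)!}.
\]
Compare these with the Taylor coefficients of $e^{3\lambda}P$ and $e^{3\lambda}Q$. With
$z=3-3\omega r$, we get
\begin{equation}\label{eq:PQ}
 P=3\kappa\sum_{\omega^3=1}\int_0^1e^{-\lambda z}f(r)\,dr,\qquad
 Q=3\kappa\sum_{\omega^3=1}\bar\omega\int_0^1e^{-\lambda z}h(r)\,dr .
\end{equation}
Therefore \eqref{eq:ode} becomes
\begin{equation}\label{eq:source}
 -\cL_1u'=3\kappa\sum_{\omega^3=1}\int_0^1e^{-\lambda z}z\,g_\omega\,dr,\qquad
 g_\omega=\frac{\bar\omega(12+6z)h-(12-2z)f}{z}.
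\end{equation}
For $\omega\ne1$ we have $|z|\ge3$ and $|12-2z|\le6$, so $|g_\omega|\le10h+2f\le13$. For
$\omega=1$ we regard $g_\omega$ as a function $g(z)$ on $[0,3]$. Lemma~\ref{lem:g} shows that
$0\le g\le4$. Define $\phi=Jg$, where
\[
 J\psi(s)=\frac1{\sqrt{s(4-s)}}\int_0^s\frac{\psi(z)\,dz}{\sqrt{z(4-z)}} .
\]
Let $\triangle$ be the closed triangle with vertices $3$ and $(9\pm3\sqrt3\,i)/2$, and let
$\Omega=\triangle\cup[3,8]$. Checking extreme points shows that $|1-ps|\le\frac58$ on
$\Omega$ for $5\le n\le8$, and that $|1-s/4|<\frac23$ on $\triangle$.

\begin{proposition}[The adjacent moment as a Laplace transform]\label{prop:u}
We have $u(\infty)=18\kappa-1$. With $z=3-3\omega r$, $s=4-(4-z)y^2$ and principal square
roots,
\begin{equation}\label{eq:urep}
 u'(\lambda)=6\kappa\sum_{\omega^3=1}\int_0^1\!\!\int_0^1
 \frac{\sqrt s}{\sqrt z}\,g_\omega\,e^{-\lambda s}\,dy\,dr .
\end{equation}
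The right side equals
$\kappa\int_0^3e^{-\lambda s}s\phi(s)\,ds+\int_\triangle e^{-\lambda s}\nu_1(ds)$ for a
complex measure $\nu_1$ of total variation at most $20$.
\end{proposition}

\begin{proof}
Call the right side $\tilde u$. Changing variables to $(z,s)$ shows that the term $\omega=1$
has density
\[
 \kappa\sqrt{\frac s{4-s}}\int_0^{\min(s,3)}\frac{g(z)\,dz}{\sqrt{z(4-z)}}
 \qquad(0<s<4).
\]
This equals $\kappa s\phi(s)$ on $[0,3]$, and its mass on $[3,4]$ is at most
$16\kappa\cdot2\pi/3<3.1$. In the other two terms $s\in\triangle$ and $|s|\le\frac43|z|$, so
their total variation is at most $2\cdot6\kappa\cdot13\cdot2/\sqrt3<16.6$. This proves the
last assertion and shows that $\tilde u=O(\lambda^{-2})$ as $\lambda\to+\infty$.

Since $y\,\partial_ys=-2(4-s)$, we have
$\partial_y(y\,s^{3/2}e^{-\lambda s})=-2\sqrt s\,\cL_1e^{-\lambda s}$. Hence
$\cL_1\int_0^1 2\sqrt s\,e^{-\lambda s}dy=-z^{3/2}e^{-\lambda z}$, and \eqref{eq:source}
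gives $\cL_1(u'-\tilde u)=0$. An entire solution of $\cL_1\psi=0$ satisfies
$(j+2)\psi^{(j+1)}(0)=-(4j+6)\psi^{(j)}(0)$, so it is determined by $\psi(0)$. Thus
$u'-\tilde u=c\,m''$ for a constant $c$.

By \eqref{eq:PQ} and $R=P+P'/3$, each of $P,Q,R$ is $\kappa/\lambda+O(\lambda^{-2})$. The
local and integral central limit theorems, with bounded convergence, give
\[
 \sqrt\lambda\,S=\E[\sqrt\lambda\,\pi_{Y_1}\chi_{Y_1}]\longrightarrow
 \frac1{2\pi}\int_{\mathbb R}e^{-t^2}\operatorname{erf}(t/\sqrt2)\,dt=0 .
\]
Lemma~\ref{lem:ode} now yields $u=18\kappa-1+o(\lambda^{-1/2})$. Integrating
$u'-\tilde u=c\,m''$ over $(\lambda,\infty)$ gives $c\,m'=o(\lambda^{-1/2})$. Since
$m'\sim(\pi\lambda)^{-1/2}$, we conclude that $c=0$.
\end{proof}

\begin{corollary}[Representation of $v$]\label{cor:v}
There are a function $\rho$ on $[0,3]$ and a complex measure $\nu$ on $\Omega$, of total
variation at most $40$, such that
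\begin{gather}
 v(\lambda)=\sigma_\infty^2-\int_0^3e^{-\lambda s}\rho(s)\frac{ds}s
 -\int_\Omega e^{-\lambda s}\frac{\nu(ds)}s,\label{eq:vrep}\\
 0.005s^3-0.001s^4\le\rho(s)-\beta_1s-\delta s^2\le0.0063s^3+0.0092s^4 .\label{eq:rho}
\end{gather}
\end{corollary}

\begin{proof}
Let $\rho_0$ be the density of $\E[3\xi\eta-2\zeta;\,\zeta\in ds]$ on $[0,3]$, and put
$\rho=\frac43\kappa s\phi+\rho_0$. Since $\xi\eta\le2\zeta$,
$\E|3\xi\eta-2\zeta|\le\E[2\xi\eta+(2\zeta-\xi\eta)]=12$. Proposition~\ref{prop:u} and
\eqref{eq:vprime} therefore represent $v'$ by $\rho$ and a measure of total variation at most
$\frac43\cdot20+12$. Moreover
$v(\infty)=4+\frac43(18\kappa-1)-\frac{12}\pi=\sigma_\infty^2$. Adding the bounds of
Lemmas~\ref{lem:g} and~\ref{lem:arcsine} gives \eqref{eq:rho}.
\end{proof}

\begin{remark}[The triangular-lattice constant]
Lemma~\ref{lem:g} gives $\phi(s)=2+\frac4{27}s+O(s^2)$. For fixed $n\ge4$ it follows that
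\[
 NT_{N-1}u=(18\kappa-1)N-2\kappa n-\frac{4\kappa n^2}{27N}+O(N^{-2}).
\]
By \eqref{eq:adj}, the $1/N$ coefficient of $\E|D_1||D_2|$ is $-4\sqrt3\,n/(243\pi)$. That of
$-\mu^2$ is $(n^2-4n-4)/(32\pi n)$ \cite[\S3.2]{p5}. Their sum is
$an/\pi-(n+1)/(8\pi n)$ with $a=\frac1{32}-\frac{4\sqrt3}{243}$. So the hypothesis behind the
second-order formulas of \cite{p5} holds. We do not use this by-product below.
\end{remark}

\section{Monotonicity of the cyclic variance}

Two lemmas contain the numerical input. Their proofs are in
Appendices~\ref{app:skeleton} and~\ref{app:few}. Define
\[
 F=v'-\tfrac12\E[\xi\eta\,e^{-\lambda\zeta}],\qquad
 \Theta=\lambda^4v'-\beta_1\lambda^2-2\delta\lambda,
\]
and the eight-bin sequences
\begin{gather*}
 b_k=T_k^*v',\qquad w_k=\E[\xi\eta(1-\zeta/8)^k],\qquad z_k=\E[\zeta(1-\zeta/8)^k],\\
 F_k=T_k^*F=b_k-\tfrac12w_k,\qquad M_k=T_k^*(m^2)'',\qquad\theta_k=T_{k+4}^*\Theta .
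\end{gather*}
By \eqref{eq:rules}, for every real $n=1/p>0$,
\begin{equation}\label{eq:theta}
 T_kv'=\frac{\beta_1n^2}{(k+1)_2}+\frac{2\delta n^3}{(k+1)_3}
 +\frac{n^4\,T_{k+4}\Theta}{(k+1)_4}.
\end{equation}

\begin{lemma}[The eight-bin skeleton]\label{lem:skeleton}
For every $k\ge0$:
\begin{enumerate}
\item[(i)] $-0.04\le\theta_k\le0.1$, and $\theta_k\ge0.01$ if $k\ge3$;
\item[(ii)] $w_k\le24/(k+1)_3$ and $|M_k|\le48/(k+1)_3$;
\item[(iii)] $F_k>0$, and $8(F_k-F_{k+1})$ equals $12,-\frac12,\frac5{16}$ for $k=0,1,2$ and
is positive for $k\ge3$;
\item[(iv)] $4F_k-z_k+M_k>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[At most eight bins]\label{lem:few}
Let $N\ge100$ and $\mathcal R_n=\Var(d^c)-\sigma_\infty^2N+\beta_1n$. Then
\[
 |\mathcal R_3|\le0.065,\qquad|\mathcal R_4|\le0.015,\qquad
 |\mathcal R_n|\le0.03\quad(5\le n\le8).
\]
Also $|\mu^2-4N/(\pi n)|\le\frac12$ for $2\le n\le8$.
\end{lemma}

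The correction $G$ is not of the form $T_kF$ with $F$ independent of $p$, so
\eqref{eq:thin} does not apply to it. We bound its derivatives by expressions that are of
this form.

\begin{lemma}[The correction term]\label{lem:G}
For $0<p\le1/8$,
\begin{align*}
 -G'&\ge(N-1)\E[(\zeta-\tfrac18\xi\eta)Z_0^{N-2}]\ge0&&(N\ge2),\\
 G''&\ge(N-1)(N-2)\E[\zeta(\zeta-\tfrac18\xi\eta)Z_0^{N-3}]&&(N\ge4).
\end{align*}
\end{lemma}

\begin{proof}
Put $\epsilon=\tau p\xi\eta$. Then $Z=Z_0+p\epsilon$, $\partial_pZ=-(\zeta-2\epsilon)$ and
$\partial_p^2Z=2\epsilon/p$. Since $\xi\eta\le2\zeta$, we have $\zeta-2\epsilon\ge0$. The mean
of $2\epsilon$ over $\tau$ is at most $\xi\eta/8$. The first bound now follows from
$Z\ge Z_0\ge0$.

For the second let $k=N-3\ge1$. Then
\[
 \frac{G''}{(N-1)(N-2)}
 =\E\Bigl[Z^k\Bigl((\zeta-2\epsilon)^2+\frac{2\epsilon Z}{(k+1)p}\Bigr)\Bigr],
 \qquad Z^k\ge Z_0^k\Bigl(1+\frac{kp\epsilon}Z\Bigr).
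\]
By the Cauchy--Schwarz inequality,
\[
 \Bigl(1+\frac{kp\epsilon}Z\Bigr)\Bigl((\zeta-2\epsilon)^2+\frac{2\epsilon Z}{(k+1)p}\Bigr)
 \ge\Bigl(\zeta-2\epsilon+\epsilon\sqrt{\tfrac{2k}{k+1}}\Bigr)^2
 \ge(\zeta-\epsilon)^2\ge\zeta(\zeta-2\epsilon).
\]
It remains to average over $\tau$.
\end{proof}

\begin{theorem}[Exact cyclic monotonicity]\label{thm:cyclic}
Let $N\ge2$. The polynomial $V_N$ is strictly increasing and concave on $[0,1/8]$. For every
$n\ge8$,
\[
 \sigma_c^2(n+1,N)<\sigma_c^2(n,N)<\sigma_c^2(n,N+1).
\]
If $N\ge100$, the first inequality holds for every $n\ge3$.
\end{theorem}

\begin{proof}
Let $0<p\le1/8$. By \eqref{eq:thin} and Lemma~\ref{lem:skeleton}(iii), $T_kF>0$ for all $k$.
Differentiate the first form of \eqref{eq:V} and apply Lemma~\ref{lem:G}. This gives
$V_N'\ge(N-1)T_{N-2}F>0$. Similarly, since $1-Z=p(\zeta-\epsilon)\ge p(\zeta-2\epsilon)$,
\[
 V_{N+1}-V_N=p\,T_{N-1}(v+m'^2)'+4\E[(1-Z)Z^{N-1}]\ge p\,T_{N-1}F>0 .
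\]

For concavity, first let $N\ge5$, $k=N-3$ and $L\sim\Bin(k,8p)$. Lemma~\ref{lem:G} gives
\[
 -\frac{V_N''}{(N-1)(N-2)}\ge-T_kF'=8\E[F_L-F_{L+1}]
 \ge12q_0-\tfrac12q_1+\tfrac5{16}q_2,
\]
where $q_j=\Pr(L=j)$. Since $q_0q_2=\frac{k-1}{2k}q_1^2\ge\frac14q_1^2$, we have
$12q_0+\frac5{16}q_2\ge\sqrt{15/4}\,q_1$. Hence $V_N''\le0$. For the remaining $N$,
\eqref{eq:vprime} and \eqref{eq:V} give
\begin{gather*}
 V_2=4p-8p^2,\qquad V_3=8p-40p^2+96p^3-48p^4,\\
 V_4=12p-96p^2+464p^3-1056p^4+960p^5-400p^6 .
\end{gather*}
On $[0,1/8]$ the second derivatives of $V_3$ and $V_4$ are increasing, and at $1/8$ both are
below $-7$.

Finally, for $N\ge100$ and $3\le n\le7$, Lemma~\ref{lem:few} gives
$|\mathcal R_n|+|\mathcal R_{n+1}|\le0.08<\beta_1$. This proves the last assertion.
\end{proof}

\section{Linear mode and global localization}

\subsection{Concavity}

We call a sequence \emph{unimodal} if it increases strictly up to its maximum and decreases
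strictly afterwards. The maximum may be attained at the first term, or at two consecutive
terms.

\begin{theorem}[Exact concavity]\label{thm:concave}
For every $N\ge1$ we have $W_N''<0$ on $(0,1/8]$, and $n\mapsto\sigma^2(n,N)$ is unimodal on
$n\ge8$. If $N\ge100$, then also $\sigma^2(2,N)<\sigma^2(3,N)<\dots<\sigma^2(8,N)$, so the
profile is unimodal on $n\ge2$.
\end{theorem}

\begin{proof}
Concavity is immediate for $W_1=2p-4p^2$ and $W_2=6p-24p^2+32p^3-8p^4$. Let $N\ge3$. The
inequality of arithmetic and geometric means, with $2(N-2)\ge N-1$, gives
\[
 2Z^{N-1}+p^2(N-1)(N-2)(\partial_pZ)^2Z^{N-3}\ge2p(N-1)|\partial_pZ|\,Z^{N-2}.
\]
Since $\partial_p^2Z\ge0$, this yields $2G+p^2G''\ge-2pG'$. Therefore
$(p^2G)''\ge2pG'\ge G'/4$. By \eqref{eq:W} and $V_N''\le0$,
\[
 -W_N''\ge4V_N'+G'+(N-1)T_{N-2}(m^2)'' .
\]
Lemma~\ref{lem:G} shows that
\[
 4V_N'+G'=4(N-1)T_{N-2}(v+m'^2)'-15G'\ge(N-1)\bigl(4T_{N-2}F-\E[\zeta Z_0^{N-2}]\bigr).
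\]
With $L\sim\Bin(N-2,8p)$, \eqref{eq:thin} and Lemma~\ref{lem:skeleton}(iv) now give
\[
 -W_N''\ge(N-1)\E[4F_L-z_L+M_L]>0 .
\]
Since $W_N(0)=0<W_N(1/8)$, unimodality on $n\ge8$ follows.

Let $N\ge100$ and $2\le n\le8$. By \eqref{eq:transfer} and Lemma~\ref{lem:few},
$|\Var(d)-N(\sigma_\infty^2-C_1/n)|\le1.04$. Consecutive values of the main term increase by
at least $100\,C_1/56>2.4$, which proves the second assertion.
\end{proof}

\subsection{Location of the maximizer}

Concavity makes any local estimate of the slope a global one. We therefore need $W_N'$ only
for $n^2\le17N$.

\begin{lemma}[Explicit slope]\label{lem:slope}
For $N\ge100$ and real $n$ with $8\le n\le\sqrt{17N}$,
\[
 W_N'(1/n)=-C_1+\frac{\beta_1n^2}N+\frac{2\delta n^3}{N^2}+\frac{\mathcal E}N,
 \qquad-8\le\mathcal E\le36 .
\]
\end{lemma}

\begin{proof}
Put $x=n/N$, so that $x^2\le17/N$ and $x<0.413$. Set
\[
 A_1=(N-1)T_{N-2}v',\qquad A_0=\sigma_\infty^2-T_{N-1}v,\qquad
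 A_2=T_{N-1}(m^2)'-\tfrac4\pi .
\]
Differentiation of \eqref{eq:W} gives
\begin{equation}\label{eq:Wprime}
 W_N'=-C_1+A_1-2(pA_1-A_0)-A_2-4(1-2p)H'+8H-8pG-4p^2G' .
\end{equation}

\emph{The terms $A_1$ and $A_0$.} For $\ell\le3$ the definition gives
$-0.03\le T_\ell^*\Theta\le0$. For $k\ge N-2$ the variable $L\sim\Bin(k+4,8p)$ has mean at
least $16$, so $\Pr(L\le6)\le0.16$ by Chebyshev's inequality. Lemma~\ref{lem:skeleton}(i) and
\eqref{eq:thin} then give $0\le T_{k+4}\Theta\le0.1$. By \eqref{eq:vrep},
$T_kv\to\sigma_\infty^2$, so $A_0=p\sum_{k\ge N-1}T_kv'$. Hence \eqref{eq:theta} gives, with
$\theta,\tilde\theta\in[0,0.1]$,
\[
 A_1=\frac{\beta_1n^2}N+\frac{2\delta n^3}{(N)_2}+\frac{\theta n^4}{(N)_3},\qquad
 A_0=\frac{\beta_1n}N+\frac{\delta n^2}{(N)_2}+\frac{\tilde\theta n^3}{3(N)_3}.
\]
It follows that
\[
 -0.024x^2\le A_1-\frac{\beta_1n^2}N-\frac{2\delta n^3}{N^2}\le1.7x^2,\qquad
 0\le2(pA_1-A_0)\le0.14x^2 .
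\]

\emph{The term $A_2$.} The density of $\zeta$ at $0$ is $1/(4\pi)$, so
$T_k(m^2)'=4kp\E[(4-\xi)Z_0^{k-1}]\to4/\pi$. For $L\sim\Bin(k,q)$, shifting the binomial sum
gives $\E[1/(L+1)_3]\le q^{-3}/(k+1)_3$. Lemma~\ref{lem:skeleton}(ii) therefore yields
\[
 |A_2|\le p\sum_{k\ge N-1}\frac{3n^3}{32\,(k+1)_3}\le\tfrac3{64}x^2 .
\]

\emph{The corrections.} Let $I_j=\E[\xi^j(1-p\xi)^{N-3}]$. We have $0\le Z_0\le Z\le Z_1$,
$Z^k-Z_0^k\le k\tau p^2\xi\eta Z_1^{k-1}$, and
$H'=(N-1)\E[\zeta Z_0^{N-2}-(\zeta-2\epsilon)Z^{N-2}]$. Consequently
\begin{gather*}
 -N^2p^2I_1I_2\le H'\le NpI_1^2,\qquad0\le H\le\tfrac12Np^2I_1^2,\\
 0\le G\le I_0^2,\qquad0\le-G'\le2NI_0I_1 .
\end{gather*}
By Lemma~\ref{lem:arcsine}, the last four terms of \eqref{eq:Wprime} have a sum between
$-0.16x^2-0.82/N$ and $0.324x^2+0.52/N$.

Altogether $-0.371x^2-0.82/N\le\mathcal E/N\le2.071x^2+0.52/N$. Now use $x^2\le17/N$.
\end{proof}

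\begin{theorem}[Global localization]\label{thm:mode}
Let $N\ge100$. Every maximizer $\nmod$ of $\sigma^2(n,N)$ over the integers $n\ge2$ satisfies
\[
 -\frac12-\frac{40}{\sqrt N}<\nmod-\bigl(\sqrt{K_0N}-K_1\bigr)<\frac12+\frac{30}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Put $r=\sqrt{K_0N}>40$ and $t_0=r-K_1$. Let $n\ge8$ be an integer with $n+1\le r$, and put
$t=n+\frac12$. The averages of $p^{-2}$ and $p^{-3}$ over $[\frac1{n+1},\frac1n]$ are
$t^2-\frac14$ and $t(t^2-\frac14)$. Averaging Lemma~\ref{lem:slope} gives
\begin{equation}\label{eq:incr}
 \frac{Nn(n+1)}{\beta_1}\bigl[\sigma^2(n,N)-\sigma^2(n+1,N)\bigr]=\Phi(t)+\mathcal E_1,
 \qquad\Phi(t)=t^2+\frac{2K_1t^3}{r^2}-r^2,
\end{equation}
with $-94<\mathcal E_1<420$. Here
\[
 \Phi(t_0)=-5K_1^2+6K_1^3/r-2K_1^4/r^2\in[-138,-116].
\]
The function $\Phi$ increases on $t>0$. For $t\ge t_0-4>r-9.25$,
\[
 \Phi'(t)\ge2r-18.5+6K_1(1-9.25/40)^2>2r>8\sqrt N .
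\]

If $t\le t_0-40/\sqrt N$, then $\Phi(t)\le-436$, and \eqref{eq:incr} shows that $n$ is not a
maximizer. Theorem~\ref{thm:concave} excludes $n\le7$. This proves the lower bound.

Now take the least integer $n$ with $t\ge t_0+30/\sqrt N$. It satisfies $n\ge8$ and
$n+1<t_0+4.5<r$, and $\Phi(t)\ge102$. Hence $\sigma^2(n+1,N)<\sigma^2(n,N)$. By
Theorem~\ref{thm:concave} the profile decreases from there on. Thus
$\nmod\le n<t_0+\frac12+30/\sqrt N$.
\end{proof}

\begin{corollary}[The integer mode]
Without any localization hypothesis, $\nmod^2/N\to K_0$. Suppose that $N\ge100$ and that
$\sqrt{K_0N}-K_1$ is at distance at least $40/\sqrt N$ from $\mathbb Z+\frac12$. Then the
maximizer is unique and is the integer nearest to $\sqrt{K_0N}-K_1$. These conditions fail
for only $O(\sqrt X)$ sample sizes $N\le X$.
\end{corollary}

\begin{proof}
Only the count needs comment. Consecutive values of $\sqrt{K_0N}$ differ by an amount of
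order $N^{-1/2}$. Each of the $O(\sqrt X)$ relevant half-integers therefore excludes a
bounded number of $N$.
\end{proof}

\begin{remark}[Scope of the results]
A restriction on small parameters is necessary. At $N=2$ the cyclic dispersion rises from
$\frac49$ at $n=3$ to $\frac12$ at $n=4$. At the same $N$ the linear dispersion takes the
values $\frac12,\frac{34}{81},\frac{15}{32}$ at $n=2,3,4$, so it is not unimodal. We do not
classify the finitely many steps with $n\le7$ and $N\le99$, and we make no claim about
monotonicity in $N$ for $n\le7$. The constants $8$, $100$, $30$ and $40$ are not claimed to
be optimal.
\end{remark}

\section{Conclusion}

For $N\ge100$ the ridge found in \cite{p5} carries the only local maximum of the exact
linear variance, and the cyclic variance has no interior maximum. The underlying facts are
monotonicity and concavity in $1/n$, which hold from eight bins on at every sample size
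$N\ge2$. Concavity turns an estimate of the slope near $\sqrt{K_0N}$ into a global
statement, and for $N\ge100$ it locates the mode up to rounding and an error of
$40/\sqrt N$.

\appendix

\section{Bounds for the densities}

\begin{lemma}[The adjacent density]\label{lem:g}
On $[0,3]$ we have $0\le g\le4$ and
\[
 0.0088s^3\le\phi(s)-2-\tfrac4{27}s-\tfrac{10}{243}s^2\le0.0576s^3 .
\]
\end{lemma}

\begin{proof}
Put $t=s/3=1-r$. The hypergeometric equation for $f$ reads $((1-r^3)f')'=rf$. Hence
$f=\sum f_jt^j$ with $f_j=B_j/9^j$, where $B_0=1$ and
\[
 (j+1)^2B_{j+1}=(9j^2+9j+3)B_j-27j^2B_{j-1}.
\]
This is the sporadic sequence $1,3,9,21,9,-297,-2421,-12933,\dots$ of Zagier \cite{zagier}.
The equation $(\lambda\partial)^3(e^{3\lambda}P)=27\lambda^3e^{3\lambda}P$ gives the same
recurrence for $(-1)^jP^{(j)}(0)$. By \eqref{eq:PQ}, $B_j$ is therefore the $j$th moment of a
probability measure on $|z|\le\sqrt{27}$. So $|f_j|\le3^{-j/2}$, and the series represents
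$f$ on all of $0\le t\le1$.

Next, $h'=r(rf)'$. Indeed, both sides equal $\frac23r\,{}_2F_1(\frac43,\frac13;2;1-r^3)$, the
left by Euler's transformation and the right by comparing coefficients. With $f_{-1}=0$, the
coefficient of $t^j$ in $h$ is thus $f_j-(2-\frac1j)f_{j-1}+(1-\frac1j)f_{j-2}$ for $j\ge1$.
Hence $g=6h+2f+4(h-f)/t=\sum a_jt^j$, where $a_0=4$ and
\[
 a_j=\tfrac4{j+1}f_j-\bigl(8-\tfrac6j+\tfrac4{j+1}\bigr)f_{j-1}
 +\bigl(6-\tfrac6j\bigr)f_{j-2}.
\]
This gives $a_1=-\frac{10}3$ and $a_2=\frac{28}{27}$. To four decimals, $a_3,\dots,a_7$ are
$0.5844$, $0.2908$, $0.1247$, $0.0423$, $0.0076$, with sum between $1.04$ and $1.06$. For
$j\ge8$ we have $|a_j|\le33\cdot3^{-j/2}$, and these bounds sum to less than $0.97$.
Therefore
\[
 0\le g(s)-4+\tfrac{10}9s-\tfrac{28}{243}s^2\le0.078s^3,
\]
which implies $0\le g\le4$.

The operator $J$ is positive, and differentiation of $s^j\sqrt{s(4-s)}$ shows that
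$J[(4j+2)s^j-(j+1)s^{j+1}]=s^j$. Hence
\[
 J\bigl[4-\tfrac{10}9s+\tfrac{28}{243}s^2-\tfrac{10}{81}s^3\bigr]
 =2+\tfrac4{27}s+\tfrac{10}{243}s^2 .
\]
Bounding $4-s$ and $4-z$ between $1$ and $4$ gives $s^3/14\le J[s^3]\le2s^3/7$. The
difference in the statement thus lies between $\frac{10}{81}\cdot\frac1{14}s^3$ and
$\frac27(\frac{10}{81}+0.078)s^3$.
\end{proof}

\begin{lemma}[Arcsine estimates]\label{lem:arcsine}
On $[0,3]$ the density of $\E[\xi\eta;\,\zeta\in ds]$ is at most $s^2/(16\pi)$, and
\[
 -\tfrac{13}{512}s^4\le4\pi\rho_0(s)+2s-\tfrac18s^2\le\tfrac1{64}s^3+\tfrac{27}{1024}s^4 .
\]
If $N\ge100$, $4\le n\le\sqrt{17N}$ and $x=n/N$, then $I_j=\E[\xi^j(1-p\xi)^{N-3}]$ satisfies
\[
 I_0\le0.32x^{1/2},\qquad I_1\le0.2x^{3/2},\qquad I_2\le0.38x^{5/2}.
\]
\end{lemma}

\begin{proof}
In the coordinates $\xi=sy$, $\eta=s(1-y)$ the joint law is
\[
 \frac{\Lambda\,ds}{4\pi}\,\frac{dy}{\pi\sqrt{y(1-y)}},\qquad
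 \Lambda=\bigl((1-\xi/4)(1-\eta/4)\bigr)^{-1/2}.
\]
We have $(1-s/8)^{-1}\le\Lambda\le(1-s/4)^{-1/2}\le2$. The series of $(1-s/4)^{-1/2}$ has
positive coefficients, so comparison at $s=3$ gives
\[
 1+\tfrac s8+\tfrac{s^2}{64}\le\Lambda\le1+\tfrac s8+\tfrac{3s^2}{128}+\tfrac{s^3}{64}
 \le1+\tfrac s8+\tfrac{9s^2}{128}.
\]
The arcsine mean of $y(1-y)$ is $\frac18$. Bounding the two terms of
$(3s^2y(1-y)-2s)\Lambda$ separately proves the density estimates.

Let $\ell=(N-3)p\ge0.97/x>2$. The density of $\xi$ is at most $(1+s/3)/(2\pi\sqrt s)$ on
$[0,3]$, and $\Pr(\xi>3)=\frac13$. Since $(1-p\xi)^{N-3}\le e^{-\ell\xi}$,
\[
 \ell^{j+1/2}I_j\le\frac{\Gamma(j+\frac12)}{2\pi}\Bigl(1+\frac{j+\frac12}{3\ell}\Bigr)
 +3^{j-1}\ell^{j+1/2}e^{-3\ell}.
\]
For $j=0,1,2$ the right side is at most $0.307$, $0.184$, $0.342$, and the bounds follow.
\end{proof}

\section{The eight-bin skeleton}\label{app:skeleton}

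\begin{proof}[Proof of Lemma~\ref{lem:skeleton}]
\emph{Exact formulas.} We have $\E(1-\xi/4)^j=c_j$ and $\E[\xi(1-\xi/4)^j]=2c_j/(j+1)$.
Expanding powers of $1-\zeta/8=\frac12(1-\xi/4)+\frac12(1-\eta/4)$ gives
\[
 w_k=2^{2-k}\sum_{j=0}^k\binom kj\frac{c_jc_{k-j}}{(j+1)(k-j+1)},\qquad z_k=\frac{k+2}2w_k .
\]
Up to scaling, $w_k$ is the binomial convolution of Catalan numbers that appears in
\cite{sparse}. Let $P_k,Q_k,R_k,y_k$ be the images of $P,Q,R,u'$ under $T_k^*$. By
\eqref{eq:vprime}, $b_k=\frac43y_k-(k-1)w_k$. Applying \eqref{eq:rules} to \eqref{eq:PQR},
\eqref{eq:ode} and \eqref{eq:m2} gives
\begin{gather*}
 8P_{k+1}=5P_k+3R_k,\quad 8R_{k+1}=\tfrac{k+1}{k+2}(5R_k+3Q_k),\quad
 8Q_{k+1}=\tfrac{k+1}{k+3}(5Q_k+3P_k),\\
 (4k+8)y_{k+1}=(6k+5)y_k-2ky_{k-1}+8P_{k+1}+24Q_{k+1}-2P_k-30Q_k,\\
 2M_{k+1}=M_k-w_k,
\end{gather*}
with $P_0=1$, $Q_0=R_0=y_0=0$ and $M_0=8$.

\emph{The range $k\le30$.} The table lists the resulting rational numbers $b_k,w_k$, and
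$\theta_k$ from \eqref{eq:theta}, each to within one unit of the last digit. The values of
$b_k$ and $w_k$ for $k\le3$ are exact.
\begin{center}\small
\begin{tabular}{r|r|r|r||r|r|r|r}
$k$&$b_k$&$w_k$&$\theta_k$&$k$&$b_k$&$w_k$&$\theta_k$\\\hline
0&4.000000&4.000000&$-0.021$&16&0.024890&0.002097&0.056\\
1&1.000000&1.000000&$-0.033$&17&0.021823&0.001764&0.054\\
2&0.750000&0.375000&$-0.016$&18&0.019294&0.001498&0.052\\
3&0.609375&0.171875&0.019&19&0.017185&0.001283&0.051\\
4&0.458984&0.089844&0.057&20&0.015405&0.001107&0.050\\
5&0.329102&0.051758&0.083&21&0.013890&0.000963&0.049\\
6&0.232391&0.032166&0.095&22&0.012589&0.000842&0.048\\
7&0.165783&0.021236&0.096&23&0.011463&0.000741&0.047\\
8&0.121366&0.014722&0.091&24&0.010482&0.000655&0.046\\
9&0.091758&0.010618&0.084&25&0.009622&0.000582&0.046\\
10&0.071600&0.007911&0.077&26&0.008864&0.000520&0.045\\
11&0.057422&0.006055&0.072&27&0.008192&0.000466&0.045\\
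12&0.047099&0.004739&0.068&28&0.007594&0.000419&0.044\\
13&0.039344&0.003780&0.064&29&0.007059&0.000378&0.044\\
14&0.033366&0.003065&0.061&30&0.006579&0.000343&0.043\\
15&0.028660&0.002519&0.059&&&&
\end{tabular}
\end{center}
It verifies (i) and the bound on $w_k$ for $k\le30$, and the differences in (iii) for
$k\le29$.

\emph{The range $k\ge30$.} Here $\varepsilon=8^{-4}(k+1)_4(5/8)^k<2.05\cdot10^{-4}$. We use
Corollary~\ref{cor:v} and
\[
 \int_0^8s^j(1-s/8)^kds=\frac{8^{j+1}j!}{(k+1)_{j+1}}.
\]
On $[3,8]$ the upper polynomial for $\rho$ in \eqref{eq:rho} is positive, and the positive
part of the lower one has integral below $12$. Hence
\[
 0.01<0.03-\frac{0.001\cdot192}{k+5}-52\varepsilon\le\theta_k
 \le0.0378+\frac{0.0092\cdot192}{k+5}+40\varepsilon<0.1 .
\]
By Lemma~\ref{lem:arcsine}, $\E\xi\eta=4$ and $\E\xi\eta\zeta=24$,
\[
 (k+1)_3w_k\le\tfrac{64}\pi+0.1<24,\qquad
 (k+1)_4(w_k-w_{k+1})\le512\bigl(\tfrac3{8\pi}+24\varepsilon\bigr)<64 .
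\]
Then \eqref{eq:theta} gives
\[
 (k+1)_4(F_k-F_{k+1})\ge128\beta_1(k+4)+3072\,\delta-4096\cdot0.09-32>0 .
\]
Thus $F_k$ decreases to $0$ for $k\ge2$. As $F_0=2$ and $F_1=\frac12$, (iii) follows.

\emph{The sequence $M_k$.} For $k=0,\dots,8$ the values of $(k+1)_3M_k$ are $48$, $48$, $30$,
$7.5$ and, to one decimal, $-11.5$, $-24.3$, $-31.3$, $-33.9$, $-33.8$. For $k\ge8$,
induction gives $|M_{k+1}|\le36/(k+1)_3\le48/(k+2)_3$. This completes (ii).

The expression in (iv) is $4b_k-\frac{k+6}2w_k+M_k$. It equals $8,\frac52,2$ for $k=0,1,2$.
For $k\ge3$, by (i) and (ii), its product with $(k+1)_3$ is at least
$256\beta_1(k+3)+4096\,\delta-12(k+6)-48>0$.
\end{proof}

\section{At most eight bins}\label{app:few}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
We omit terms bounded by $10^3N^2(2/3)^{N-2}<10^{-9}$, which the stated constants absorb. The
letter $\vartheta$ denotes numbers in $[0,1]$. Stirling's series with remainder gives
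$|\log(\pi jc_j^2)+\frac1{4j}|\le\frac1{90j^3}$, so
\begin{equation}\label{eq:stirling}
 \pi jc_j^2=1-\frac1{4j}+\frac{\vartheta}{30j^2}\qquad(j\ge50).
\end{equation}

\emph{The mean.} By \eqref{eq:m},
$\mu=\frac{Np}\pi\int_0^4\sqrt{(4-s)/s}\,(1-ps)^{N-1}ds$. On $[0,3]$ we have
$\sqrt{4-s}=2(1-s/8-\vartheta s^2/64)$. For $3\le n\le8$, beta integrals over $[0,n]$ give
\begin{equation}\label{eq:mu}
 \mu^2=\frac{4N}{\pi n}\cdot\frac1{\pi Nc_N^2}
 \Bigl(1-\frac n{8(2N+1)}-\frac{3\vartheta n^2}{256N^2}\Bigr)^2 .
\end{equation}
The bound on $\mu^2$ follows from \eqref{eq:stirling} and \eqref{eq:mu}, or from
\eqref{eq:stirling} and \eqref{eq:small} when $n=2$.

\emph{The cases $5\le n\le8$.} Use $\Var(d^c)=NT_{N-1}v-4NH$. By \eqref{eq:rho},
$\beta_1\le\rho(s)/s\le\beta_1+\delta s+0.034s^2$. Hence \eqref{eq:vrep} gives
\[
 |NT_{N-1}v-\sigma_\infty^2N+\beta_1n|\le\delta n^2/N+0.068n^3/N^2<0.022 .
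\]
Since $-\frac35\le Z_0\le Z\le Z_1$, the mean value theorem and Lemma~\ref{lem:arcsine} give
$4N|H|\le2N^2p^2I_1^2\le0.0064$. Thus $|\mathcal R_n|\le0.03$.

\emph{The cases $n=3,4$.} By \eqref{eq:blocks}, $\mathcal R_n=\mathcal A_n+\mathcal B_n$,
where
\[
 \mathcal A_n=\tfrac43\bigl[NT_{N-1}u-(18\kappa-1)N+2\kappa n\bigr],\qquad
 \mathcal B_n=n(n-3)T_N(m^2)-n^2\mu^2+\frac{12N}\pi-\frac n{2\pi}.
\]
For $n=3$, \eqref{eq:stirling} and \eqref{eq:mu} show that $9\mu^2/(12N/\pi)$ differs from
$1-\frac1{8N}$ by at most $\frac1{4N^2}$. So $|\mathcal B_3|<0.01$. For $n=4$, \eqref{eq:m}
gives $\mu=Nc_N$. With \eqref{eq:small} and \eqref{eq:stirling} this yields
$|\mathcal B_4|\le\frac1{50\pi}+\frac{16}{3000\pi}<0.009$.

For $\mathcal A_n$, Proposition~\ref{prop:u} gives
\[
 T_{N-1}u=18\kappa-1-\kappa\int_0^3(1-ps)^{N-1}\phi(s)\,ds
 -\int_\triangle(1-ps)^{N-1}\frac{\nu_1(ds)}s .
\]
Since $2\le\phi\le2+0.15s+0.22s^2$, the first integral contributes an error below $0.004$.
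The second is negligible for $n=4$, so $|\mathcal R_4|\le0.015$.

For $n=3$ the terms $\omega\ne1$ of \eqref{eq:urep} must still be bounded. There
$|s|,|z|\ge3$ and $|1-s/3|\le\frac13(1-y^2)+ry^2$. Their contribution to $|\mathcal A_3|$ is
thus at most
\[
 \tfrac43N\cdot52\kappa\int_0^1\!\!\int_0^1\bigl(\tfrac13(1-y^2)+ry^2\bigr)^{N-1}dr\,dy .
\]
The range $y\le\frac12$ is negligible. For $y\ge\frac12$ put $q=(1+2y^2)/3\le y$. The inner
integral is at most $q^N/(Ny^2)\le y\,q^{N-3}/N$. Since $y\,dy=\frac34dq$, the contribution
is at most $52\kappa/(N-2)<0.049$. Therefore
$|\mathcal R_3|\le0.01+0.004+0.049<0.065$.
\end{proof}

\end{document}
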